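# NECESSARY AND SUFFICIENT CONDITIONS FOR SMOOTH K-FUNCTIONS IN SOME CONE-CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $F$ map a Banach space $X$ into a Banach space $Y$, and let $M\subset Y$ be a closed convex cone. Lưu [1, Theorem 2.2] proved a second-order sufficient condition for a point $x_0$ with $F(x_0)=0$ to minimize $f(x)$ locally subject to $F(x)\in M$. He assumed that $F$ is $M$-regular, that the multiplier $\Lambda$ is uniformly positive, and that the Hessian of the Lagrangian is coercive on the linearized cone. His proof produces a local K-function in the sense of Ioffe and Tikhomirov [2], namely $f(x_0)-\Phi(F(x))$ with the nonsmooth function $\Phi(y)=\langle\Lambda,y\rangle+\gamma\|y\|$.

Local optimality itself is now well understood. Maurer and Zowe [3] obtain it without uniform positivity, Bonnans and Shapiro [4] allow several multipliers, and conditions without a gap are given in [5], [6]. Less is known about how smooth $\Phi$ can be. For equality constraints in Hilbert space it can be quadratic, as in the method of Hestenes [7]. For cones in Hilbert space the augmented Lagrangian [8], [9] gives a function $\Phi$ with Lipschitz derivative, which in general has no second-order expansion at $0$.

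In this paper we strengthen the conclusion of Lưu's theorem under weaker hypotheses, and determine the spaces $Y$ in which this is possible. We consider problems with $F(x_0)=0$ for which the Hessian of one Lagrangian is coercive on the approximately critical directions. No regularity of $F$ is assumed. For a given $Y$, Theorems 2.1 and 3.1 prove the following.

a) Every such problem with $X$ a Hilbert space admits a quadratic polynomial $\Phi$, with $f+\Phi\circ F$ having a coercive Hessian, if and only if **$Y$ is isomorphic to a Hilbert space or contains no copy of $\ell^2$**.

b) The same holds for every such problem with $X$ a Hilbert space and $\Lambda$ uniformly positive if and only if **every copy of $\ell^2$ in $Y$ is complemented**.

c) Every such problem with $X$ an arbitrary Banach space and $\Lambda$ uniformly positive admits a convex $\Phi$ with a second-order expansion if and only if **$Y$ has Maurey's extension property for operators into Hilbert spaces**.

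Section 4 treats K-functions of the form $f(x_0)-\langle\lambda(x),F(x)\rangle$. Polynomial multipliers $\lambda(x)$ occur in the global sum-of-squares certificates of Nie [10] and Huang and Nie [11], which concern finite-dimensional polynomial problems under nondegeneracy and strict complementarity. Our result is local and uses neither condition. For $X,Y$ as in b), a polar cone with interior and sufficiently smooth data, it gives an exact criterion for a smooth $\lambda$ to exist, and shows that $\lambda$ can then be taken cubic.

## 2. SMOOTH K-FUNCTIONS FOR PROBLEM (I) AND THEIR CONSEQUENCES

Let $X,Y$ be real Banach spaces, $M\subset Y$ a closed convex cone, and $f$, $F$ mappings from a neighbourhood of $x_0\in X$ into $\mathbb R$, $Y$. We study the problem

$$\text{(I)}\qquad \begin{cases} f(x)\to\inf,\\ F(x)\in M.\end{cases}$$

We normalize $x_0=0$, $f(0)=0$, and put

$$\mathcal L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle,\qquad P=\{\lambda\in Y^*:\langle\lambda,y\rangle\le0\ \ \forall y\in M\}.$$

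**Assumptions.**

(i) $f,F$ are twice Fréchet differentiable at $0$, and $F(0)=0$. We write $A=F'(0)$.

(ii) $\Lambda\in P$ and $\mathcal L'_x(0,\Lambda)=0$. We write $q(h)=\frac12\mathcal L''_{xx}(0,\Lambda)(h,h)$.

(iii) There are $\sigma,\eta>0$ such that $q(h)\ge\sigma\|h\|^2$ whenever

$$\operatorname{dist}(Ah,M)+|\langle\Lambda,Ah\rangle|\le\eta\|h\|.\tag{2.1}$$

Uniform positivity is assumed only where stated:

(U) There is $\gamma>0$ such that $\langle\Lambda,y\rangle\le-\gamma\|y\|$ for all $y\in M$.

By *the hypotheses of* [1] we mean (i) with $C^2$ data, (ii), (U), the $M$-regularity condition $AX-M=Y$, and coercivity of $q$ on $A^{-1}M$.

All quadratic forms are continuous, and $q(h,k)$ denotes the symmetric bilinear form of $q$. A form is *coercive* on a set if it is at least $c\|\cdot\|^2$ there for some $c>0$. A space is *Hilbertian* if it is isomorphic to a Hilbert space, that is, if it carries a coercive form. A *copy of* $\ell^2$ is a closed subspace isomorphic to $\ell^2$. We say that $Y$ has the *Maurey extension property* if every bounded operator from a closed subspace of $Y$ into a Hilbert space has a bounded linear extension to $Y$. By Maurey's theorem [12], spaces of type 2 have this property. It implies that every copy of $\ell^2$ is complemented.

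A local K-function of (I) is a function $\varphi$ with $\varphi(0)=f(0)$ such that, near $0$, $\varphi\le f$ everywhere and $\varphi\ge\varphi(0)$ at admissible points.

**DEFINITION 2.1.** *A function $\Phi$ defined near $0\in Y$ is a generating function for (I) if $\Phi(0)=0$, $\Phi\le0$ on $M$ near $0$, and $f+\Phi\circ F\ge0$ near $0\in X$. It has a second-order expansion if*

$$\Phi(y)=\langle\Lambda',y\rangle+Q(y)+o(\|y\|^2)$$

*for some $\Lambda'\in Y^*$ and some quadratic form $Q$. It is a strong quadratic generating function if $\Phi=\Lambda+Q$ and $q+Q\circ A$ is coercive on $X$.*

If $\Phi$ is a generating function, then $-\Phi\circ F$ is a local K-function. For any quadratic form $Q$,

$$\mathcal L(x,\Lambda)+Q(F(x))=q(x)+Q(Ax)+o(\|x\|^2).\tag{2.2}$$

We need three lemmas. The first is standard.

**LEMMA 2.1.** *The hypotheses of [1] imply (iii). If (i)–(iii) hold, there is $\rho>0$ such that*

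$$q(h)+\rho\|Ah-z\|^2+\rho\langle\Lambda,z\rangle^2\ge\sigma\|h\|^2\qquad(h\in X,\ z\in M).\tag{2.3}$$

*In particular,*

$$q(h)+\rho\|Ah\|^2\ge\sigma\|h\|^2\qquad(h\in X).\tag{2.4}$$

*Proof.* If $AX-M=Y$, the open mapping theorem for convex processes [13] gives $\kappa$ such that each $y\in Y$ admits $w$ with $\|w\|\le\kappa\|y\|$ and $Aw\in y+M$. Let $h$ satisfy (2.1). Choose $z\in M$ with $\|z-Ah\|\le2\eta\|h\|$ and take $y=z-Ah$. Then $A(h+w)\in M$ and $\|w\|\le2\kappa\eta\|h\|$. For small $\eta$, coercivity on $A^{-1}M$ yields (iii).

Inequality (2.3) is clear when (2.1) holds. Otherwise

$$\eta\|h\|<(1+\|\Lambda\|)\|Ah-z\|+|\langle\Lambda,z\rangle|,$$

and (2.3) holds for large $\rho$ because $q$ is bounded on the unit ball. ∎

Let $r$ be a quadratic form on $X$. We say that $r$ is *dominated on $Z\subset X$ with constant $C$* if there is a quadratic form $Q$ on $Y$ with $0\le Q\le C\|\cdot\|^2$ and $r\le Q\circ A$ on $Z$. For $X=Y$ and $A$ the identity, domination was studied by Kalton, Konyagin and Veselý [14], who showed that it always holds in spaces of type 2. The next lemma reduces the general question to subspaces on which $r$ is nonnegative. Its proof starts with the separation argument usual in factorization theory.

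**LEMMA 2.2.** *Let $K=\{h:r(h)\ge0\}$, and suppose $\|Ah\|\ge c\|h\|$ on $K$ for some $c>0$. If $r$ is dominated on every separable closed subspace contained in $K$, with a constant depending on the subspace, then $r$ is dominated on $X$.*

*Proof.* **Step 1.** Let $X'$ be a subspace on which $r$ is not dominated with constant $C$. We show that the same is true of some finite-dimensional subspace contained in $X'\cap K$.

The set $\mathcal Q$ of quadratic forms with $0\le Q\le C\|\cdot\|^2$ is convex and compact for pointwise convergence. Hence there are $h_1,\dots,h_n\in X'$ such that the compact convex set

$$\{(Q(Ah_i)-r(h_i))_{i=1}^n:Q\in\mathcal Q\}$$

misses $\mathbb R^n_+$. Strict separation gives weights $t_i\ge0$ such that, after replacing $h_i$ by $\sqrt{t_i}\,h_i$,

$$\sum_i\big(Q(Ah_i)-r(h_i)\big)<0\qquad(Q\in\mathcal Q).\tag{2.5}$$

The sum is unchanged when $(h_1,\dots,h_n)$ is multiplied by an orthogonal $n\times n$ matrix. We may thus suppose that $r(h_i,h_j)=0$ for $i\ne j$. The terms with $r(h_i)\le0$ are nonnegative, so (2.5) remains true when they are deleted. The span of the remaining vectors lies in $X'\cap K$, and no $Q\in\mathcal Q$ dominates $r$ on it.

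**Step 2.** We show that if $r$ is dominated on a closed subspace $X'$ of finite codimension, by a form $Q$ with constant $C$, then it is dominated on $X$.

Let $\Pi$ be a bounded projection of finite rank with kernel $X'$. Then

$$r(h)=r(h-\Pi h)+r(2h-\Pi h,\Pi h)\le2Q(Ah)+2Q(A\Pi h)+r(2h-\Pi h,\Pi h).$$

The last two terms are finite sums of products of two continuous linear functionals. So there are $l_1,\dots,l_m\in X^*$ with

$$r(h)\le2Q(Ah)+\sum_j l_j(h)^2\qquad(h\in X).$$

Let $E\subset K$ be a subspace. By the Hahn–Banach theorem, $l_j=y_j^*\circ A$ on $E$ for some $y_j^*\in Y^*$ with $\|y_j^*\|\le\|l_j\|/c$. Thus $r$ is dominated on $E$ with the constant $2C+c^{-2}\sum_j\|l_j\|^2$, which does not depend on $E$. By Step 1, $r$ is dominated on $X$.

**Step 3.** Suppose $r$ is not dominated on $X$. We choose finite-dimensional subspaces $E_n\subset K$ inductively. The subspace

$$X_n=\{h:r(h,k)=0\ \ \forall k\in E_1+\dots+E_{n-1}\}$$

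is closed and has finite codimension. By Step 2, $r$ is not dominated on $X_n$. By Step 1, there is a finite-dimensional $E_n\subset X_n\cap K$ on which $r$ is not dominated with constant $n$.

The $E_n$ are mutually orthogonal for $r$, so their closed span lies in $K$. It is separable, and $r$ is not dominated on it with any constant. This is a contradiction. ∎

We obtain the following extension of Finsler's lemma.

**LEMMA 2.3.** *Suppose (2.4) holds.*

*a) If $Y$ has the Maurey extension property, there is a quadratic form $Q\ge0$ on $Y$ with $q+Q\circ A\ge0$.*

*b) If $X$ is Hilbertian and every copy of $\ell^2$ in $Y$ is complemented, there is a quadratic form $Q\ge0$ on $Y$ with $q+Q\circ A$ coercive.*

*Proof.* In a) take $r=-q$. In b) give $X$ a Hilbert norm, which changes only the constants in (2.4), and take $r=\frac\sigma2\|\cdot\|^2-q$. In both cases $A$ is bounded below on $K$ by (2.4).

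Let $X_0\subset K$ be a separable closed subspace. Then $A$ maps $X_0$ isomorphically onto a closed subspace $E$. Since $r\ge0$ on $X_0$, there is a bounded operator $u$ from $E$ into a Hilbert space with $r(h)=\|uAh\|^2$ on $X_0$. In a), $u$ extends to an operator $\tilde u$ on $Y$ by hypothesis. In b) it extends because $E$ is finite-dimensional or a copy of $\ell^2$, hence complemented. The form $\|\tilde u\,\cdot\|^2$ dominates $r$ on $X_0$, and Lemma 2.2 applies. ∎

**THEOREM 2.1.** *Let Assumptions (i)–(iii) hold. Then $0$ is a strict local solution of Problem (I). Moreover:*

*a) If $Y$ is Hilbertian, or if $X$ is Hilbertian and $Y$ contains no copy of $\ell^2$, there is a strong quadratic generating function.*

*b) If (U) holds, $X$ is Hilbertian and every copy of $\ell^2$ in $Y$ is complemented, there is a convex strong quadratic generating function.*

*c) If (U) holds and $Y$ has the Maurey extension property, there is a convex generating function*

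$$\Phi(y)=\langle\Lambda,y\rangle+Q(y)+\omega(\|y\|),\tag{2.6}$$

*where $Q\ge0$ is a quadratic form and $\omega\in C^2[0,\infty)$ satisfies $\omega(0)=\omega'(0)=\omega''(0)=0$.*

*Proof.* The first assertion is classical (compare [3], [4]). For admissible $x$, inequality (2.3) with $h=x$, $z=F(x)$ gives

$$f(x)=\mathcal L(x,\Lambda)+|\langle\Lambda,z\rangle|\ge\sigma\|x\|^2+|\langle\Lambda,z\rangle|\big(1-\rho|\langle\Lambda,z\rangle|\big)+o(\|x\|^2),$$

which is at least $\frac\sigma2\|x\|^2$ near $0$.

**a), first case.** After renorming, $Y$ is a Hilbert space. By (2.4), $N=q+\rho\|A\cdot\|^2$ is a coercive quadratic form, so $X$ is Hilbertian. Choose $\varepsilon\in(0,1)$ with $\varepsilon N\le\sigma\|\cdot\|^2$, and define the Moreau-type envelope

$$Q(y)=-\min_{h\in X}\{q(h)-\varepsilon N(h)+\rho\|Ah-y\|^2\}.$$

The expression in braces equals $(1-\varepsilon)N(h)-2\rho(Ah,y)+\rho\|y\|^2$. Its minimizer is a bounded linear function of $y$, so $Q$ is a quadratic form.

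Taking $y=Ah$ gives $q(h)+Q(Ah)\ge\varepsilon N(h)$. For $y\in M$, (2.3) gives $Q(y)\le\rho\langle\Lambda,y\rangle^2$. Hence, for small $y\in M$,

$$\langle\Lambda,y\rangle+Q(y)\le\langle\Lambda,y\rangle\big(1+\rho\langle\Lambda,y\rangle\big)\le0.$$

By (2.2), $\Lambda+Q$ is a strong quadratic generating function.

**a), second case.** Give $X$ a Hilbert norm. Let $X_-$ be the spectral subspace, for the interval $(-\infty,\sigma/2]$, of the self-adjoint operator representing $q$. By (2.4), $A$ is bounded below on $X_-$. Since $Y$ contains no copy of $\ell^2$, $X_-$ is finite-dimensional.

Write $h=h_-+h_+$ with $h_-\in X_-$ and $h_+\perp X_-$. On the cone $K=\{h:q(h)\le\frac\sigma4\|h\|^2\}$ we have $\|h\|\le C\|h_-\|$ for some $C$. The form $q-\frac\sigma4\|\cdot\|^2$ is the sum of a nonnegative form and a form of finite rank, so it is weakly lower semicontinuous. Consequently

$$K_1=\{h\in K:\|h_-\|=1\}$$

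is weakly compact. By (iii), each $h\in K_1$ satisfies $\langle\Lambda,Ah\rangle\ne0$ or $Ah\notin M$. In the latter case $\langle\mu,Ah\rangle>0$ for some $\mu\in P$. By compactness there are $\mu_1,\dots,\mu_m\in P$ such that the weakly continuous function

$$|\langle\Lambda,Ah\rangle|+\sum_j\max\{\langle\mu_j,Ah\rangle,0\}$$

is positive on $K_1$. It is therefore at least $c\|h\|$ on $K$, for some $c>0$.

Put $U=(\Lambda,\mu_1,\dots,\mu_m):Y\to\mathbb R^{m+1}$. The problem with constraint $UF(x)\in\mathbb R^{m+1}_-$ and multiplier $(1,0,\dots,0)$ has the same form $q$, and by the last estimate it satisfies (iii). The first case gives a strong quadratic generating function $\Psi$ for it. Since $UM\subset\mathbb R^{m+1}_-$, the function $\Psi\circ U$ is one for (I).

**b)** Take $Q$ from Lemma 2.3 b). By (U), $\Lambda+Q\le0$ on $M$ near $0$, and (2.2) completes the argument.

**c)** Take $Q$ from Lemma 2.3 a), and let $G(x)$ be the left side of (2.2). There is a continuous nondecreasing function $\varepsilon$ on $[0,\infty)$ with $\varepsilon(0)=0$ such that, near $0$,

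$$G(x)\ge q(x)+Q(Ax)-\varepsilon(\|x\|)\|x\|^2.$$

If $\rho\|Ax\|^2\le\frac\sigma2\|x\|^2$, then $q(x)\ge\frac\sigma2\|x\|^2$ by (2.4), so $G(x)\ge0$ for small $x$. For all other small $x$ we have $\|x\|\le c\|F(x)\|$ with a fixed $c$. Then $G(x)\ge-c^2t^2\varepsilon(ct)$, where $t=\|F(x)\|$. Put

$$\omega(t)=8c^2\int_0^t(t-s)\,\varepsilon(2cs)\,ds.$$

This function is convex and nondecreasing, and has the stated smoothness. Integrating over $[t/2,t]$ only, we get $\omega(t)\ge c^2t^2\varepsilon(ct)$. Thus (2.6) is convex and $f+\Phi\circ F\ge0$ near $0$. Finally, $\Phi(y)\le-\gamma\|y\|+O(\|y\|^2)\le0$ for small $y\in M$. ∎

*Remarks.* By Lemma 2.1, the theorem contains Theorem 2.2 of [1]. In b) and c), $\Phi$ lies below $\langle\Lambda,y\rangle+\gamma\|y\|$ near $0$, so the inequality $f+\Phi\circ F\ge0$ sharpens the one proved there. If $Y=L^p$ with $2\le p<\infty$, the norm is $C^2$ away from $0$ with second derivative $O(1/\|y\|)$, so (2.6) is of class $C^2$.

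Assumption (iii) is necessary for a strong quadratic generating function to exist. Indeed, let $\|h_n\|=1$, $z_n\in M$, $Ah_n-z_n\to0$ and $\langle\Lambda,Ah_n\rangle\to0$. From $\Phi(tz_n)\le0$ for a fixed small $t>0$ we get $\limsup Q(Ah_n)\le0$. So $\liminf q(h_n)$ is at least the coercivity constant of $q+Q\circ A$.

**Applications.**

1) Consider the problem

$$\text{(II)}\qquad f(x)\to\inf,\quad F(x)=0.$$

**COROLLARY 2.1.** *Let $X$ be a Hilbert space, and let $Y$ have type 2 or contain no copy of $\ell^2$. Suppose (i), (ii) and (2.4) hold for Problem (II). Then there is a quadratic form $Q\ge0$ such that $\mathcal L(x,\Lambda)+Q(F(x))$ has a local minimum with coercive Hessian at $0$.*

*Proof.* For $M=\{0\}$, (U) is trivial and (2.4) implies (iii). Apply Theorem 2.1 b). ∎

Thus the augmentation of [7] is available in $L^p$ for $2<p<\infty$, where the squared norm is not a quadratic form. The range of $A$ need not be closed.

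2) The cone constraint can be replaced by one smooth inequality:

$$\text{(III)}\qquad f(x)\to\inf,\quad \langle\Lambda,F(x)\rangle+Q(F(x))\le0.$$

**COROLLARY 2.2.** *Under the hypotheses of Theorem 2.1 a) or b), $Q$ can be chosen so that every admissible point of (I) near $0$ is admissible for (III), and $0$ is a strict local solution of (III). The Lagrangian of (III) with multiplier $1$ has at $0$ a Hessian coercive on all of $X$.*

*Proof.* Use the strong quadratic generating function and (2.2). ∎

## 3. NECESSITY OF THE CONDITIONS ON THE SPACE Y

None of the three conditions on $Y$ can be relaxed, even if one asks only for a second-order expansion in place of a polynomial.

**THEOREM 3.1.** *Let $Y$ be a Banach space. In each case below there is a problem (I), with $X$ a closed subspace of $Y$, $F$ the inclusion and $f$ a quadratic polynomial, having the stated properties.*

*a) If $Y$ contains a copy of $\ell^2$ and is not Hilbertian: $X$ is Hilbertian, (i)–(iii) hold, and no generating function has a second-order expansion.*

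*b) If $Y$ contains an uncomplemented copy of $\ell^2$: $X$ is Hilbertian, the hypotheses of [1] hold, and no generating function has a second-order expansion.*

*c) If $Y$ lacks the Maurey extension property: the hypotheses of [1] hold, and no convex generating function has a second-order expansion.*

*Proof.* For such a problem, $q$ is the quadratic part of $f$. If $\Phi=\Lambda'+Q+o(\|\cdot\|^2)$ is a generating function, expanding $f(tx)+\Phi(tx)\ge0$ for $t$ of both signs gives

$$f'(0)+\Lambda'=0,\qquad q+Q\ge0\qquad\text{on }X.\tag{3.1}$$

**b) and c).** Let $X\ne\{0\}$ be a closed subspace and $u$ a bounded operator from $X$ into a Hilbert space. Choose a unit vector $e\in X$ and $l\in Y^*$ with $l(e)=1$. With $\kappa>4\|u\|^2$, put

$$M=\{y:\|y-l(y)e\|\le l(y)\},\qquad f(x)=l(x)+\kappa\,l(x)^2-\|ux\|^2,\qquad\Lambda=-l.$$

On $M$ we have $\|y\|\le2l(y)$. Hence (U) holds, and $q(x)\ge(\kappa/4-\|u\|^2)\|x\|^2$ on $X\cap M$. Since $e\in X\cap\operatorname{int}M$, we have $X-M=Y$. So the hypotheses of [1] hold.

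Suppose a generating function has a second-order expansion. By (3.1), the form $Q_1=Q+\kappa l^2$ on $Y$ satisfies

$$Q_1(x)\ge\|ux\|^2\qquad(x\in X).\tag{3.2}$$

For b), let $X$ be an uncomplemented copy of $\ell^2$ and $u$ an isomorphism onto $\ell^2$. Then $Q_1$ defines an equivalent Hilbert norm on $X$. By the Riesz theorem, each $y\in Y$ determines a unique $\Pi y\in X$ with $Q_1(\Pi y,x)=Q_1(y,x)$ for all $x\in X$. The map $\Pi$ is a bounded projection onto $X$, a contradiction.

For c), let $u$ have no bounded extension to $Y$. If $\Phi$ is convex, then $Q\ge0$, so $Q_1=\|U\cdot\|^2$ for a bounded operator $U$ from $Y$ into a Hilbert space $H$. By (3.2), $Ux\mapsto ux$ is a well-defined contraction on $UX$. It extends to a contraction $W$ on $H$, by continuity and orthogonal projection. Then $WU$ extends $u$, a contradiction.

**a)** Let $X\subset Y$ be a copy of $\ell^2$. By b) and Lemma 2.1, we may assume that $Y=X\oplus Z$ with $Z$ closed. Then $Z$ is not Hilbertian. By Kwapień's theorem [15], a space is Hilbertian exactly when it has type 2 and cotype 2. These are conditions on finite families of vectors, so $Z$ has a separable closed subspace $Z_0$ that is not Hilbertian.

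Let $(d_j)_{j\ge1}$ be dense in the unit sphere of $Z_0$. Give $X$ an equivalent Hilbert norm $|\cdot|$ with orthonormal basis $e_0,e_1,\dots$, and write its elements as $se_0+\xi$ with $\xi\perp e_0$. Let $M$ be the closed convex cone generated by

$$m_j=e_0+e_j+d_j\qquad(j\ge1),$$

and put $f(se_0+\xi)=\frac34s^2-|\xi|^2$ and $\Lambda=0$.

We verify (iii). If $se_0+\xi+z=\sum t_jm_j$ is a finite sum with $t_j\ge0$ and $z\in Z_0$, then

$$s=\sum t_j,\qquad\|z\|\ge2\max t_j-s,\qquad|\xi|^2\le s\max t_j.$$

Therefore $|\xi|^2\le\frac12s(s+\|z\|)$, and by continuity this holds throughout $M$. Let $h_n=s_ne_0+\xi_n$ satisfy $|h_n|=1$ and $\operatorname{dist}(h_n,M)\to0$. The projections onto $X$ and $Z$ are bounded, so $|\xi_n|^2\le\frac12s_n^2+o(1)$. Hence $s_n^2\ge\frac23-o(1)$ and $q(h_n)\ge\frac16-o(1)$. This proves (iii).

Suppose a generating function has a second-order expansion. By (3.1), $\Lambda'=0$ on $X$ and $Q(e_0+e_j)\ge\frac14$. From $\Phi(tm_j)\le0$ for small $t>0$ we get $\langle\Lambda',d_j\rangle\le0$ for all $j$. By density, $\Lambda'=0$ on $Z_0$. The same inequality now gives $Q(m_j)\le0$.

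Define the bounded operator $U:Z_0\to X$ by $(h,Uz)=Q(h,z)$ for $h\in X$. Since $|e_0+e_j|^2=2$,

$$0\ge Q(m_j)\ge\tfrac14+2(e_0+e_j,Ud_j)+Q(d_j)\ge\tfrac18-16|Ud_j|^2+Q(d_j).$$

By density and homogeneity,

$$16|Uz|^2-Q(z)\ge\tfrac18\|z\|^2\qquad(z\in Z_0).$$

So $Z_0$ carries a coercive quadratic form, a contradiction. ∎

**COROLLARY 3.1.** *Let $Y=L^p(0,1)$, $1\le p\le\infty$.*

*a) Every problem satisfying the hypotheses of [1] has a $C^2$ generating function if and only if $2\le p<\infty$.*

*b) Every problem satisfying (i)–(iii) has one if and only if $p=2$.*

*If instead $Y=c_0$ or $Y=\ell^p$ with $1\le p<\infty$, every problem satisfying (i)–(iii) with $X$ Hilbertian has a strong quadratic generating function.*

*Proof.* We use standard facts from [16]. The space $L^p(0,1)$ contains $\ell^2$, is Hilbertian only for $p=2$, and has type 2 for $2\le p<\infty$. In $L^1$ and $L^\infty$ no copy of $\ell^2$ is complemented, by the Dunford–Pettis property. For $1<p<2$, an uncomplemented copy of $\ell^2$ exists by [17]. The spaces $c_0$ and $\ell^p$, for finite $p\ne2$, contain no copy of $\ell^2$. Now apply Theorems 2.1 and 3.1, with the remark on (2.6). ∎

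We have not determined the exact class of spaces $Y$ when $X$ is arbitrary and (U) is also dropped.

## 4. A NECESSARY AND SUFFICIENT CONDITION FOR K-FUNCTIONS LINEAR IN THE CONSTRAINT

A *multiplier field* is a map $\lambda$ from a neighbourhood of $0\in X$ into $P$ with $\lambda(0)=\Lambda$ and $\mathcal L(x,\lambda(x))\ge0$. It yields the local K-function $-\langle\lambda(x),F(x)\rangle$.

**THEOREM 4.1.** *Let (i)–(iii) hold, let $X$ be a Hilbert space, and let every copy of $\ell^2$ in $Y$ be complemented. Suppose that $\operatorname{int}P\ne\emptyset$, and that $f,F$ agree with continuous polynomials of degree at most three up to $O(\|x\|^4)$. The following are equivalent.*

*a) There is a multiplier field $\lambda(x)=\Lambda+Bx+O(\|x\|^2)$ with $B:X\to Y^*$ bounded and linear.*

*b) There is a bounded linear $B:X\to Y^*$ such that*

$$\operatorname{dist}(\Lambda+Bx,P)=O(\|x\|^2),\qquad q(h)+\langle Bh,Ah\rangle\ge0\quad(h\in X).\tag{4.1}$$

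*c) There is a polynomial multiplier field of degree at most three with $\mathcal L(x,\lambda(x))\ge\|x\|^4$ near $0$.*

*Proof.* Clearly c) implies a). Expanding $\mathcal L(th,\lambda(th))$ shows that a) implies b). Assume b). Write $q(h)+\langle Bh,Ah\rangle=\|Sh\|^2$ with $S$ self-adjoint. For small $x$, choose $\psi(x)\in P$ with $\|\psi(x)-\Lambda-Bx\|\le C\|x\|^2$.

**Step 1.** Let $D=\{\mu:\Lambda+\mu\in P,\ \|\mu\|\le1\}$ and $\theta(y)=\sup_{\mu\in D}\langle\mu,y\rangle$. We claim that for some $c>0$,

$$\|Sh\|+\theta(Ah)\ge c\|h\|\qquad(h\in X).\tag{4.2}$$

Otherwise there are unit vectors $h_n$ with $Sh_n\to0$ and $\theta(Ah_n)\to0$. The set $D$ contains all elements of $P$ of norm at most one, and all small real multiples of $\Lambda$. Hence $\operatorname{dist}(Ah_n,M)\to0$ and $\langle\Lambda,Ah_n\rangle\to0$, so $q(h_n)\ge\sigma$ for large $n$.

For small $t>0$ we have $\psi(-th_n)-\Lambda\in D$, whence

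$$-t\langle Bh_n,Ah_n\rangle\le\theta(Ah_n)+C\|A\|t^2.$$

Letting $n\to\infty$ and then $t\to0$ gives $\liminf\langle Bh_n,Ah_n\rangle\ge0$. Thus $\liminf\|Sh_n\|^2\ge\sigma$, a contradiction.

**Step 2.** The left side of (4.2) is the support function of the weakly compact convex set $\{A^*\mu-Sw:\mu\in D,\ \|w\|\le1\}$. This set therefore contains a ball about $0$. For a small $e\in\operatorname{int}P$ write $-A^*e=A^*\mu-Sw$, and put $b=e+\mu$. Then

$$\Lambda+b\in\operatorname{int}P,\qquad\langle b,Ah\rangle=(w,Sh)\quad(h\in X).\tag{4.3}$$

**Step 3.** Take $Q$ from Lemma 2.3 b), and define $J:X\to Y^*$ by $\langle Jh,y\rangle=Q(Ah,y)-\langle Bh,y\rangle$. For some $c_0>0$,

$$\|Sh\|^2+\langle Jh,Ah\rangle\ge c_0\|h\|^2.\tag{4.4}$$

By the Lax–Milgram theorem, $S^2+A^*J$ is invertible. We have

$$\mathcal L(x,\Lambda+Bx)=\|Sx\|^2+R(x)+O(\|x\|^4)$$

with a continuous cubic form $R$. The quadratic map $\xi(x)=\frac13(S^2+A^*J)^{-1}\nabla R(x)$ satisfies

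$$R(x)=(S\xi(x),Sx)+\langle J\xi(x),Ax\rangle.\tag{4.5}$$

**Step 4.** With constants $\kappa,\nu>0$, put

$$\lambda(x)=\Lambda+Bx+\kappa\|x\|^2b-J\xi(x)+\nu\|x\|^2Jx.$$

Then

$$\lambda(x)=(1-\kappa\|x\|^2)\psi(x)+\kappa\|x\|^2(\Lambda+b)+d(x),$$

where $\|d(x)\|\le C_1\|x\|^2+O(\|x\|^3)$ and $C_1$ does not depend on $\kappa,\nu$. Let $P$ contain the ball of radius $\delta$ about $\Lambda+b$, and fix $\kappa>C_1/\delta$. For every $\nu$, it follows that $\lambda(x)\in P$ for all sufficiently small $x$.

Put $v(x)=S\xi(x)+\kappa\|x\|^2w$. By (4.3) and (4.5),

$$\mathcal L(x,\lambda(x))=\|Sx\|^2+(v(x),Sx)+\nu\|x\|^2\langle Jx,Ax\rangle+O(\|x\|^4)+\nu\,O(\|x\|^5),$$

with constants independent of $\nu$. Use $(v,Sx)\ge-\frac12\|Sx\|^2-\frac12\|v\|^2$ and (4.4). For $\nu\|x\|^2\le\frac12$ we obtain

$$\mathcal L(x,\lambda(x))\ge(\nu c_0-C_2-C_3\nu\|x\|)\|x\|^4,$$

with $C_2,C_3$ independent of $\nu$. Any $\nu>(C_2+1)/c_0$ gives c). ∎

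Under (U) we have $\Lambda\in\operatorname{int}P$, so b) holds with $\langle Bh,y\rangle=Q(Ah,y)$. In that case $\Lambda+Bx$ is already a multiplier field. For finite-dimensional $Y$ the criterion is explicit for every cone. Put

$$V=\{v\in Y^*:\operatorname{dist}(\Lambda+tv,P)=O(t^2)\text{ as }t\to0,\ t\in\mathbb R\}.$$

**COROLLARY 4.1.** *Let $X$ be a Banach space, $\dim Y<\infty$, and $M$ any closed convex cone. Assume (i)–(iii) and the smoothness required in Theorem 4.1. Then a) and c) of that theorem are each equivalent to*

$$q(h)\ge0\quad\text{whenever }\langle v,Ah\rangle=0\text{ for all }v\in V.\tag{4.6}$$

*Proof.* By (2.4), $X$ is Hilbertian. Passing to the quotient of $Y$ by $M\cap(-M)$ preserves (iii), $V$ and the multiplier fields, so we may assume $\operatorname{int}P\ne\emptyset$.

Convexity of the distance to $P$ shows that $V$ is a subspace. Applied to a basis, it gives $\operatorname{dist}(\Lambda+v,P)=O(\|v\|^2)$ on $V$. So the first condition in (4.1) means $BX\subset V$, and (4.1) implies (4.6).

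Conversely, assume (4.6). Choose $v_i\in V$ such that the $A^*v_i$ form a basis of $A^*V$, and $h_j\in X$ with $\langle v_i,Ah_j\rangle=\delta_{ij}$. Put

$$\Pi h=\sum_i\langle v_i,Ah\rangle h_i,\qquad Bh=-\sum_iq(2h-\Pi h,h_i)v_i.$$

Then $q(h)+\langle Bh,Ah\rangle=q(h-\Pi h)\ge0$. ∎

Two examples show that in Theorem 4.1 the degree and the order of the remainder are optimal, and that the condition on $\operatorname{int}P$ cannot be omitted.

**Example 4.1.** For $3<\alpha\le4$, minimize $s^2-|u|^\alpha$ on $\mathbb R^2$ subject to $u-s\le0$ and $-u-s\le0$. Here $\Lambda=0$, (iii) holds, and (4.1) holds with $B=0$.

For a multiplier field, $g(u)=(\lambda_1-\lambda_2)|_{s=0}$ satisfies $ug(u)\ge|u|^\alpha$. Suppose the field is $C^3$. Then $g(0)=g'(0)=0$ because $\lambda_i\ge0=\lambda_i(0)$, and $g''(0)=0$ because $ug(u)\ge0$. So $ug(u)=O(u^4)$, which is impossible for $\alpha<4$. For $\alpha=4$, a polynomial field of degree at most two would give $g=0$, which is also impossible.

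**Example 4.2.** Let $H$ be the space of symmetric Hilbert–Schmidt operators on $\ell^2$. Let $W:H\to L^2(0,1)$ be a linear isometry whose range consists of centred Gaussian variables. Take $X=Y=L^2(0,1)$, let $M$ be the cone of nonpositive functions, and put

$$F(x)=x,\qquad f(x)=\|x-WW^*x\|^2-\operatorname{tr}\big((W^*x)^3\big),\qquad\Lambda=0.$$

Since $\operatorname{dist}(Wa,M)^2=\frac12\|a\|^2$, we have $q(x)\ge\frac13\|x\|^2$ on $M$, and (iii) follows. Also (4.1) holds with $B=0$. Of the hypotheses of Theorem 4.1, only $\operatorname{int}P\ne\emptyset$ fails. We show that there is no $C^2$ multiplier field.

Suppose $\lambda(x)=B_1x+v(x)+o(\|x\|^2)$ is one, with $v$ a continuous quadratic map. As $P\cap(-P)=\{0\}$, we have $B_1=0$ and $v(x)\ge0$. The cubic term of $\mathcal L(Wa,\lambda(Wa))$ is nonnegative and odd, hence zero:

$$\mathbb E[v(Wa)\,Wa]=\operatorname{tr}a^3\qquad(a\in H).\tag{4.7}$$

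Let $a_1,\dots,a_n$, $n=k(k+1)/2$, be the standard orthonormal basis of the symmetric $k\times k$ matrices. Put

$$g_i=Wa_i,\qquad G=\sum_i g_ia_i,\qquad\tau_{ijl}=\operatorname{tr}(a_ia_ja_l).$$

The array $\tau$ is symmetric. Write $v(\sum t_ig_i)=\sum T_{ij}t_it_j$ with a symmetric random matrix $T$. Then $T$ is almost surely positive semidefinite, and $\|\operatorname{tr}T\|_{L^2}\le n\|v\|$. By (4.7), $\tau$ is the symmetrization of the array $\mathbb E[T_{ij}g_l]$. Therefore

$$\sum_{i,j,l}\tau_{ijl}^2=\mathbb E\sum_{i,j}T_{ij}\operatorname{tr}(a_ia_jG)\le\mathbb E\big[\|G\|_{\rm op}\operatorname{tr}T\big]=O(k^{5/2}),$$

by the standard bound $\mathbb E\|G\|_{\rm op}^2=O(k)$. But each three-element subset of $\{1,\dots,k\}$ determines three off-diagonal basis matrices with $\tau_{ijl}^2=\frac18$. The left side is thus at least $\frac18\binom k3$, a contradiction for large $k$.

## REFERENCES

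[1] Đỗ Văn Lưu, *Necessary and sufficient conditions for some general optimization problems*, Acta Math. Vietnamica 7, No. 2 (1982).

[2] A. D. Ioffe and V. M. Tikhomirov, *Theory of Extremal Problems*, North-Holland, 1979.

[3] H. Maurer and J. Zowe, *First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems*, Math. Programming 16 (1979), 98–110.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[5] H. Gfrerer, *Second-order optimality conditions for scalar and vector optimization problems in Banach spaces*, SIAM J. Control Optim. 45 (2006), 972–997.

[6] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, arXiv:1707.07579.

[7] M. R. Hestenes, *Multiplier and gradient methods*, J. Optim. Theory Appl. 4 (1969), 303–320.

[8] R. T. Rockafellar, *Augmented Lagrange multiplier functions and duality in nonconvex programming*, SIAM J. Control 12 (1974), 268–285.

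[9] A. Shapiro and J. Sun, *Some properties of the augmented Lagrangian in cone constrained optimization*, Math. Oper. Res. 29 (2004), 479–491.

[10] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Math. Programming 146 (2014), 97–121.

[11] L. Huang and J. Nie, *Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization*, arXiv:2403.17241.

[12] B. Maurey, *Un théorème de prolongement*, C. R. Acad. Sci. Paris Sér. A 279 (1974), 329–332.

[13] S. M. Robinson, *Normed convex processes*, Trans. Amer. Math. Soc. 174 (1972), 127–140.

[14] N. Kalton, S. V. Konyagin and L. Veselý, *Delta-semidefinite and delta-convex quadratic forms in Banach spaces*, Positivity 12 (2008), 221–240.

[15] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math. 44 (1972), 583–595.

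[16] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, 2006.

[17] G. Bennett, L. E. Dor, V. Goodman, W. B. Johnson and C. M. Newman, *On uncomplemented subspaces of $L_p$, $1<p<2$*, Israel J. Math. 26 (1977), 178–187.
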